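# Sketching QMIX Critics of Bounded Depth by a Few Additive Critics

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive critics give exact per-agent credit at almost no cost. Deep mixing networks are more expressive, but backpropagation through discrete actions is biased, and counterfactual credit takes a network evaluation per agent. We reduce the second kind of critic to the first. Consider a mixing network of fixed depth with nonnegative weights and convex nondecreasing activations, such as QMIX with ReLU or ELU units. Randomized backward passes produce $\tilde O(\varepsilon^{-2})$ additive critics. From their values, a decoder that never sees the network recovers the gap between the greedy joint action and any given joint action, with high probability, to relative error $\varepsilon$ above a chosen resolution. The number of critics depends logarithmically on the ratio of the critic's range to that resolution. It has no other dependence on the number of agents, the widths or the weights, and its exponent in $\varepsilon$ is optimal. As a consequence, the critic's policy gradient can be estimated without bias in an expected polylogarithmic number of passes. Each agent's second moment, in its logits, is at most 24 times that of COMA plus the squared resolution. Under the Orthogonal Vectors conjecture, comparably fast counterfactual estimation is impossible with negative weights or non-convex activations.

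## 1 Introduction

Value factorization makes centralized critics tractable in cooperative multi-agent reinforcement learning. VDN (Sunehag et al. (2017)) adds the agents' utilities, and QMIX (Rashid et al. (2020)) feeds them to a network with nonnegative weights. An actor needs to know how such a critic changes when one agent changes its action. For a sum, this is immediate. For a deep network, COMA-style credit (Foerster et al. (2018)) re-evaluates the critic for each of the $n$ agents. FACMAC (Peng et al. (2021)) uses one backward pass and accepts a bias.

The paper *Multi-Agent Interpolated Policy Gradients* (Anonymous), which we call MAIPG, uses a QMIX critic as a control variate. Its key identity requires reparameterizable actions, and Gumbel-Softmax only approximates that identity for discrete ones. The paper also observes that compatible critics can be taken to be additive, and it leaves unbiased neural factorization open. This raises a basic question: how far is a deep mixing network from an additive critic?

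We show that at any fixed depth, a few random additive critics determine the network's value at a given joint action with high probability (Proposition 1). Their number does not grow with the team or the network, and no smoothness or norm bound is needed. The error is relative down to a chosen resolution, so an agent with little influence is measured as accurately as a dominant one.

The reduction gives unbiased estimates of one downward counterfactual for each of the $n$ agents in polylogarithmically many passes (Proposition 3). This yields an exact form of MAIPG's control variate for discrete actions, with a second moment comparable to COMA's (Proposition 4). For ReLU mixers of arbitrary depth $D$, a simpler sketch loses only a factor $O(D)$ (Proposition 2). Two lower bounds delimit these results (Propositions 5 and 6).

The closest methods for neural networks sketch Taylor coefficients (Gunn (2026); Liaw et al. (2026)), which cannot detect a ReLU switching off. The closest relative-error sketches treat reachability or a single layer of concave functions (Cohen (1997; 2017)). Appendix A gives a fuller comparison.

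## 2 Background

### 2.1 Preliminaries

We fix a state and omit it from the notation. Each of $n\ge2$ agents independently draws an action $a_i$ from a softmax policy $\pi_i$ on a finite set. The score with respect to agent $i$'s logits is $\zeta_i=e_{a_i}-\pi_i$. The state contributes
$$g_i=\mathbb E[Q^\pi(a)\,\zeta_i]$$
to the policy gradient. Gradients for other parameters follow by the chain rule, which preserves unbiasedness. Norms are Euclidean unless marked, and $C$ is an absolute constant that may change between occurrences.

### 2.2 Policy Gradients Through a Critic

For a critic $\hat Q$, write $\kappa_i=\mathbb E[\hat Q(a)\zeta_i]$. COMA estimates $\kappa_i$ by $A_i\zeta_i$, where
$$A_i=\hat Q(a)-\mathbb E[\hat Q(a)\mid a_{-i}].$$
A constant baseline is cheaper to compute, but it can increase the second moment by a factor of order $n$, even for an additive critic.

Derivatives at sampled actions cannot replace these differences. Take one agent with utilities $0$ and $1$ and the critic $(q-c)_+$, where $0<c<1$. The derivatives at both utilities are independent of $c$, while $\kappa$ is proportional to $1-c$.

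### 2.3 Value Factorization Methods

A **mixer of depth $D\ge1$** is a function $f:\mathbb R^n\to\mathbb R$ of the form
$$o_0=q,\qquad z_l=W_lo_{l-1}+b_l,\qquad o_{l,j}=\sigma_{l,j}(z_{l,j}),\qquad f(q)=\langle c,o_D\rangle+b. \tag{1}$$
The entries of $W_1,\dots,W_D$ and $c$ are nonnegative. Each $\sigma_{l,j}:\mathbb R\to\mathbb R$ is convex and nondecreasing. Widths and biases are arbitrary. At a fixed state, the QMIX hypernetwork produces such a mixer, and the critic is $\hat Q(a)=f(Q_1(a_1),\dots,Q_n(a_n))$.

A **pass** is a number of operations proportional to the total number of inputs, units and nonzero weights. We use exact real arithmetic. Elementary functions, activations and scalar random draws have unit cost. The only nonstandard draw is the slope in (4) below, which is a coin flip for ReLU.

## 3 Method

### 3.1 Additive Sketches of a Mixer

Fix a base point $q$. The **loss** from lowering the utilities by $x\in\mathbb R^n_+$ is
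$$F(x)=f(q)-f(q-x)\ge0 .$$
Given a resolution $\tau$ and an upper bound $M$ with $0<\tau\le M$, put $J=\lceil\log_2(M/\tau)\rceil+3$. The following is our main result.

**Proposition 1** (additive sketch). *Let $f$ be a mixer of depth $D$, and let $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$. There are random vectors $u_1,\dots,u_N\in\mathbb R^n_+$ and a random decoder $\Phi$, with*
$$N\le \bar N:=\varepsilon^{-2}\big(2D+\log(1/\varepsilon)\big)^{CD}\,J\log(J/\delta),$$
*such that for each fixed $x\ge0$ with $F(x)\le M$,*
$$\Pr\Big[\,\big|\Phi(\langle u_1,x\rangle,\dots,\langle u_N,x\rangle)-F(x)\big|>\varepsilon\max\{F(x),\tau\}\Big]\le\delta. \tag{2}$$
*The decoder is generated without access to $f$ or $q$ and runs in $O(\bar N)$ operations. The vectors are computed in $O(\bar N)$ passes in expectation.*

Choose $q_i=\max_{a_i}Q_i(a_i)$ and $M=\max\hat Q-\min\hat Q$. Every joint action then corresponds to a nonnegative vector with entries $x_i=q_i-Q_i(a_i)$. Each $\langle u_r,x\rangle$ is an additive critic, and $F(x)=\max\hat Q-\hat Q(a)$. Thus one sketch covers deviations by any number of agents. Under any distribution of joint actions, the expected fraction on which it fails is at most $\delta$.

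It matters that the decoder does not see the network. Otherwise a single real-valued sum could encode the joint action, and the decoder could evaluate $f$.

### 3.2 Randomized Backpropagation

Let $z_{l,j}$ be the preactivations at $q$, and define
$$\psi_{l,j}(t)=\sigma_{l,j}(z_{l,j})-\sigma_{l,j}(z_{l,j}-t),\qquad t\ge0 .$$
These functions are continuous, concave and nondecreasing, and they vanish at zero. The decreases $h_l=o_l(q)-o_l(q-x)$ satisfy
$$h_0=x,\qquad h_{l,j}=\psi_{l,j}\big((W_lh_{l-1})_j\big),\qquad F(x)=\langle c,h_D\rangle. \tag{3}$$

Ordinary backpropagation multiplies the signal $v\ge0$ arriving at a unit by $\psi'(0)$. We instead pass back random slopes $S\ge0$ that satisfy
$$\mathbb E\min\{St,1\}=\min\{v\psi(t),1\}\qquad\text{for every }t\ge0. \tag{4}$$
For a ReLU with $z,v>0$, put $p=\min\{vz,1\}$. Then $S$ equals $v/p$ with probability $p$ and is zero otherwise. Its mean is the usual backward signal, while its distribution also records the distance to the kink.

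The construction has three steps at each layer.

1. Each unit draws a Poisson number of slopes. An exact identity expresses the layer's weighted output, capped at one, through two expectations over these draws.
2. The slopes are hashed into buckets, and the bucket sums are recovered from Hadamard measurements. Each measurement is a nonnegative linear form in the previous layer, so it can be sketched recursively.
3. Multilevel sampling keeps the exponent of $1/\varepsilon$ at two throughout the recursion.

When a coarser estimate suffices, a simpler rule works at every depth.

**Proposition 2** (ReLU mixers of any depth). *Let all activations be ReLU and let $\lambda>0$. Start from $v_D=\lambda c$. For $l=D,\dots,1$, independently across units, let $U_{l,j}$ be $z_{l,j}^{-1}$ times a sum of $\mathrm{Poisson}(v_{l,j}z_{l,j})$ independent standard exponentials if $z_{l,j}>0$, and zero otherwise. Set $v_{l-1}=W_l^\top U_l$. There is a function $\tilde F$, independent of $\lambda$, such that for all $x\ge0$,*
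$$\mathbb E\,e^{-\langle v_0,x\rangle}=e^{-\lambda\tilde F(x)},\qquad \frac{F(x)}{D+1}\le\tilde F(x)\le F(x).$$
*Consequently, for each $x$ with $(D+1)\tau\le F(x)\le M$, a sketch of $O(J\log(J/\delta))$ such passes returns a value in $[F(x)/(2D+2),\,3F(x)/2]$ with probability at least $1-\delta$.*

## 4 Theoretical Analysis

We now derive the consequences for credit assignment and policy gradients, and then examine their limits. All proofs are in Appendix B.

### 4.1 All Counterfactuals at Once

**Proposition 3** (unbiased counterfactuals). *Let $f$ be a mixer of depth $D$. Let $t_i\ge0$ and $d_i=F(t_ie_i)\le M$ for $i=1,\dots,n$. For $\varepsilon\in(0,1]$, one can compute $\hat d_1,\dots,\hat d_n$ with*
$$\mathbb E\hat d_i=d_i,\qquad \operatorname{Var}\hat d_i\le\varepsilon^2\max\{d_i,\tau\}^2$$
*in an expected total of $\varepsilon^{-2}J^2(2D+\log n)^{CD}$ passes.*

With one hidden layer, the $d_i$ can be computed exactly in one pass. Proposition 3 matters from two hidden layers onward, where exact computation is conditionally hard (Proposition 6).

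### 4.2 The Mixer as an Exact Control Variate

Only downward counterfactuals are needed for the policy gradient. Draw $a,a'\sim\pi$ independently and set
$$q_i=Q_i(a_i),\qquad t_i=\big(Q_i(a_i)-Q_i(a_i')\big)_+ .$$
Take $M=\max\hat Q-\min\hat Q$, which costs two forward passes. Apply Proposition 3 with $\varepsilon^2=1/2$. Given a return $R$ with $\mathbb E[R\mid a]=Q^\pi(a)$ and a weight $\nu\in[0,1]$, define
$$\hat\kappa_i=\hat d_i\,(e_{a_i}-e_{a_i'}),\qquad \hat g_i^{\,\nu}=(1-\nu)\big(R-\hat Q(a)\big)\zeta_i+\hat\kappa_i. \tag{5}$$
This has the form of equation (12) in MAIPG, with $\hat\kappa_i$ replacing the deterministic gradient.

**Proposition 4** (exact interpolated gradient). *For a mixer of depth $D$, estimator (5) costs $J^2(2D+\log n)^{CD}$ passes in expectation. For every agent,*
$$\mathbb E\hat\kappa_i=\kappa_i,\qquad \mathbb E\|\hat\kappa_i\|^2\le24\,\mathbb E\|A_i\zeta_i\|^2+\tau^2 .$$
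*Moreover,*
$$\sum_i\big\|\mathbb E\hat g_i^{\,\nu}-g_i\big\|^2\le\nu^2\operatorname{Var}_\pi(\hat Q-Q^\pi),$$
$$\mathbb E\|\hat g_i^{\,\nu}\|^2\le4(1-\nu)^2\,\mathbb E(R-\hat Q)^2+48\,\mathbb E\|A_i\zeta_i\|^2+2\tau^2 .$$

For fixed $D$ and $\tau=M/\mathrm{poly}(n)$, the number of passes is polylogarithmic in $n$. At $\nu=0$, the estimator is unbiased however poor the critic is. For $\nu>0$, critic error is the only source of bias. In particular, the policy need not be close to its greedy version, as it must be for MAIPG's objective bounds to be small.

### 4.3 Limits of the Reduction

The exponent of $\varepsilon$ is optimal, even for one layer and an unrestricted decoder.

**Proposition 5** (number of additive critics). *There is $\delta_0>0$ such that the following holds for all small $\varepsilon$. Let $n=\lfloor(1000\,\varepsilon^2\log(1/\varepsilon))^{-1}\rfloor$, $f(q)=\sum_i(q_i)_+$, $q=\mathbf 1$ and $\tau=M=n$. No random linear sketch with at most $n/2$ forms satisfies (2) with $\delta=\delta_0$ for every $x\ge0$.*

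The Orthogonal Vectors conjecture concerns two lists of $n$ vectors in $\{0,1\}^r$, with $r=\lceil\log^2n\rceil$. It says that for no $\gamma>0$ can a randomized algorithm decide in time $O(n^{2-\gamma})$ whether a vector of one list is orthogonal to a vector of the other. It follows from the randomized Strong Exponential Time Hypothesis (Williams (2005)).

**Proposition 6** (role of the hypotheses). *Assume this conjecture. Consider networks with two hidden layers and $O(n\log^2n)$ nonzero weights. For no $\gamma>0$ can any of the following be done in time $O(n^{2-\gamma})$ with success probability $2/3$. Here "estimate $d$" means to within $\frac12\max\{|d|,\frac12\}$.*

1. *Compute all $F(e_i)$ exactly for a ReLU mixer.*
2. *Estimate all upward differences $f(q+e_i)-f(q)$ for a ReLU mixer.*
3. *Estimate all $F(e_i)$ if the monotone activation $\min\{z,0\}$ is also allowed.*
4. *Estimate all $F(e_i)$ for a ReLU network with signed weights.*

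For mixers of this size with $M\le\mathrm{poly}(n)$, Proposition 1 estimates all $F(e_i)$ in time $n\,\mathrm{polylog}(n)$. So the structural restrictions of QMIX give a computational advantage that monotonicity alone does not.

## 5 Conclusion and Future Works

A bounded-depth mixer with nonnegative weights and convex nondecreasing activations can be sketched by a few additive critics. This removes the relaxation bias from interpolated policy gradients with polylogarithmic overhead. The results are asymptotic. We have not optimized the logarithmic factors or run experiments, and direct evaluation will be faster for the small mixers in current benchmarks. The main open question is whether relative error $\varepsilon$ is possible at a cost polynomial in both $D$ and $1/\varepsilon$.

## A Related Works

**Multi-agent policy gradient methods.** DOP (Wang et al. (2020)) obtains cheap per-agent gradients by restricting the critic to be linear in the utilities. Wu et al. (2018) and Kuba et al. (2021) analyze the variance removed by counterfactual baselines. Our concern is the cost of computing such credit through a nonlinear mixer.

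**Discrete gradient estimators.** Straight-through (Bengio et al. (2013)) and Gumbel-Softmax (Jang et al. (2016); Maddison et al. (2016)) are cheap and biased. REBAR (Tucker et al. (2017)) and RELAX (Grathwohl et al. (2018)) remove the bias by a score-function correction, whose variance depends on the fit of a surrogate. Local expectation gradients (Titsias & Lázaro-Gredilla (2015)) evaluate the function separately for each variable. The symmetrization behind (5) is the one used in the one-sided Efron–Stein inequality.

**Sketches of neural networks.** Martens et al. (2012) estimate Hessian diagonals by injecting noise into a backward pass. Gunn (2026, arXiv:2604.07328) sketches Taylor expansions in random complex directions, with an additive error controlled by a stability assumption. Liaw, Mehta, Velegkas & Zhou (2026, arXiv:2611.17313) use Taylor sketches for leave-one-out attribution. These methods allow signed weights. Ours needs the sign structure of (1), but it allows kinks and gives relative error.

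**Sketches of concave functions.** Recursion (3) defines a deep submodular function in the sense of Dolhansky & Bilmes (2016). Counting reachable outputs is a special case, for which Cohen (1997) gave a near-linear-time approximation at any depth. Cohen (2017) and Cohen & Geri (2019) sketch a single sum of concave functions using capped and exponential mixtures. Pettie & Wang (2025) connect such sketches to Lévy processes. Proposition 2 iterates that idea through a network.

Coverage functions in general approximate a capped sum only within a factor $e/(e-1)$ (Devanur et al. (2013)), which is why (6) needs a correction term. Recovering large coordinates after random scaling follows Indyk & Woodruff (2005) and Andoni, Krauthgamer & Onak (2011). Lemma 2 is randomized multilevel Monte Carlo (Giles (2008); Rhee & Glynn (2015)), which Syed & Wang (2023) applied to repeatedly nested expectations. To our knowledge, the new contribution is a sketch that composes across arbitrary concave layers, with size independent of their dimensions and with the optimal exponent in $\varepsilon$.

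## B Omitted Proofs

### B.1 Three Lemmas

**Lemma 1** (random slopes). *Let $\chi:[0,\infty)\to[0,1]$ be continuous, concave and nondecreasing, with $\chi(0)=0$. There is a random $S\in[0,\infty)$ with $\chi(t)=\mathbb E\min\{St,1\}$ for all $t\ge0$.*

*Proof.* Since $\chi$ is bounded, its right derivative decreases to zero. Hence $\chi'_+(t)=\mu((t,\infty))$ for a measure $\mu$ on $(0,\infty)$. Integration gives $\chi(t)=\int\min\{t,\theta\}\,\mu(d\theta)$, and so $\int\theta\,\mu(d\theta)\le1$. Give $\Theta$ the law $\theta\,\mu(d\theta)$, with the remaining mass at infinity, and take $S=1/\Theta$. ∎

The distribution function of $\Theta$ is $\chi(t)-t\chi'_+(t)$, so a draw takes one scalar inversion. Taking $\chi=\min\{v\psi,1\}$ gives (4).

**Lemma 2** (multilevel estimator). *Let $K$ be a power of two and let $\ell\ge\log_2(2K)$. Suppose that for $k=1,2,4,\dots,K$ we can sample $Y_k$, at expected cost at most $Bk$, with $\mathbb E\|Y_k-y\|^2\le V/k$. Then we can sample $Z$, at expected cost at most $2\ell B$, with*
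$$\mathbb EZ=\mathbb EY_K,\qquad \mathbb E\|Z-\mathbb EZ\|^2\le6\ell V .$$

*Proof.* Let $I_k\sim\mathrm{Bernoulli}(1/k)$, and let $Y'_k$ be a copy of $Y_k$. With all variables independent, put
$$Z=Y_1+\sum_{k=2,4,\dots,K}kI_k\,(Y_k-Y'_{k/2}).$$
A term is computed only if $I_k=1$. The expectations telescope. Each term of the sum has expected cost at most $3B/2$ and second moment at most $2k(V/k+2V/k)=6V$. ∎

Define $\varphi(w)=1-(1-w)_+e^w$ for $w\ge0$.

**Lemma 3.** *For $u,w\ge0$,*
$$0\le\varphi(w)\le w,\qquad |\varphi(u)-\varphi(w)|\le e(u+w)|u-w|,$$
$$|\varphi(u+w)-\varphi(u)-\varphi(w)|\le2e\,uw .$$

*Proof.* On $(0,1)$ we have $\varphi'=we^w$ and $0\le\varphi''\le2e$. Also $\varphi(0)=0$ and $\varphi=1$ on $[1,\infty)$. This proves the first two claims, and the third when $u+w\le1$. Otherwise assume $u\ge w$, so that $u>1/2$. Both $\varphi(u+w)-\varphi(u)$ and $\varphi(w)$ lie in $[0,ew]$, and $ew\le2e\,uw$. ∎

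We also use Nemirovski's inequality (Dümbgen, van de Geer, Veraar & Wellner (2010)). It states that independent centered vectors $\xi_r\in\mathbb R^k$ satisfy
$$\mathbb E\Big\|\sum_r\xi_r\Big\|_\infty^2\le C\log(2k)\sum_r\mathbb E\|\xi_r\|_\infty^2 .$$

### B.2 Omitted Proofs in Section 3.1

A *sketch* is a random list of nonnegative linear forms in $x$ together with a decoder, both chosen independently of $x$. Its *size* is the number of forms. Fix a power of two $K$ and put $\ell=\log_2(2K)$.

**Lemma 4** (capped outputs). *For each layer $l\in\{0,\dots,D\}$, each $v\ge0$ and each power of two $k\le K$, there is a sketch of expected size at most $B_lk$ whose output $Y\in[0,1]$ satisfies*
$$\mathbb E\big(Y-\min\{\langle v,h_l(x)\rangle,1\}\big)^2\le V_l/k\qquad\text{for every }x\ge0 .$$
*Here $B_l=(10\ell^2)^l$ and $V_l=(C\ell^7)^l$. We call $k$ the level of the sketch.*

*Proof.* For $l=0$, use the single form $\langle v,x\rangle$ and cap it at one. For $l\ge1$, write $B=B_{l-1}$, $V=V_{l-1}\ge1$ and $y=W_lh_{l-1}(x)$.

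**Step 1: an exact identity.** Put $\chi_j=\min\{v_j\psi_{l,j},1\}$ and $G=\sum_j\chi_j(y_j)$. Then
$$\min\{G,1\}=\min\{\langle v,h_l\rangle,1\}.$$
Independently for each unit $j$, draw $\mathrm{Poisson}(1)$ independent slopes from Lemma 1 applied to $\chi_j$. Call each draw a *point*. A point $p$ with unit $j$ and slope $S$ has weight $w_p=Sy_j$. The points do not depend on $x$, although their weights do.

The weights form a Poisson process with a finite intensity $\Pi$, and $\int\min\{w,1\}\,d\Pi=G$. Define
$$X=\sum_pw_p,\qquad \xi=\Big(e^{-X},\ e^{-X}\sum_p\varphi(w_p)\Big)\in[0,1]^2,\qquad(\alpha,\beta)=\mathbb E\xi .$$
Let $\Lambda=\int(1-e^{-w})\,d\Pi$, so that $\Lambda\le G$. Conditioning on the number of points gives
$$\alpha=e^{-\Lambda},\qquad \beta=e^{-\Lambda}\int\varphi(w)e^{-w}\,d\Pi .$$
Since $\varphi(w)e^{-w}=\min\{w,1\}-(1-e^{-w})$, we obtain
$$G=-\log\alpha+\beta/\alpha. \tag{6}$$

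Define $T(\alpha,\beta)=\min\{1,-\log\bar\alpha+\bar\beta/\bar\alpha\}$, where $\bar\alpha$ clips $\alpha$ to $[1/e,1]$ and $\bar\beta$ clips $\beta$ to $[0,1]$. The map $T:\mathbb R^2\to[0,1]$ is $C$-Lipschitz. Moreover,
$$T(\mathbb E\xi)=\min\{G,1\}. \tag{7}$$
This follows from (6) if $\alpha\ge1/e$. Otherwise $G\ge\Lambda>1$, and both sides equal one.

**Step 2: an estimator of $\xi$.** Condition on the points. For a set $P$ of points, let $s_{P,j}$ be the sum of its slopes at unit $j$. Then
$$\sum_{p\in P}w_p=\langle W_l^\top s_P,\ h_{l-1}(x)\rangle,\qquad W_l^\top s_P\ge0 .$$
So the induction hypothesis provides sketches of $\min\{\ell^{-1}\sum_{p\in P}w_p,1\}$. For a power of two $k\le K$, proceed as follows, using independent sketches.

1. Apply the level-$k$ sketch to the set of all points and multiply its output by $\ell$. The result $\hat X\in[0,\ell]$ satisfies $\mathbb E(\hat X-\min\{X,\ell\})^2\le\ell^2V/k$.
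2. Assign the points independently and uniformly to $k$ buckets. Let $\omega\in\mathbb R^k_+$ list the bucket weights. Let $H$ be the $k\times k$ Sylvester–Hadamard matrix, and put $m_r^\pm=\sum_{b:H_{rb}=\pm1}\omega_b$.
3. For each row $r$ and each sign, apply Lemma 2 with top level $k$ to the sketches of $\min\{m_r^\pm/\ell,1\}$. Call the results $Z_r^\pm$, and set $\tilde\omega=(\ell/k)H^\top(Z^+-Z^-)$.
4. Set $\hat\omega_b=(\tilde\omega_b-\theta)_+$, where $\theta\ge0$ is the least value for which $\sum_b\hat\omega_b\le\ell$.
5. Output $\hat\xi_k=\big(e^{-\hat X},\ e^{-\hat X}\sum_b\varphi(\hat\omega_b)\big)$.

The expected size is at most $Bk+2k\cdot2\ell B\le5\ell Bk$.

**Step 3: its error.** We claim that, conditionally on any realization of the points,
$$\mathbb E\|\hat\xi_k-\xi\|^2\le V'/k,\qquad V'=C\ell^6V. \tag{8}$$

Suppose first that $X\le\ell$. Then no measurement is capped, and $\omega=H^\top(m^+-m^-)/k$. Given the buckets, the $Z_r^\pm$ are independent. Each has bias at most $\sqrt{V/k}$ and variance at most $6\ell V$. The bias of $\tilde\omega$ is therefore at most $2\ell\sqrt{V/k}$ in every coordinate. Applying Nemirovski's inequality to the centered part gives
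$$\mathbb E\|\tilde\omega-\omega\|_\infty^2\le C\ell^4V/k .$$
The threshold $\|\tilde\omega-\omega\|_\infty$ is admissible in item 4, since it brings each coordinate to at most $\omega_b$. Hence $\|\hat\omega-\omega\|_\infty\le2\|\tilde\omega-\omega\|_\infty$. Both $\hat\omega$ and $\omega$ have sum at most $\ell$, so Lemma 3 yields
$$\Big|\sum_b\varphi(\hat\omega_b)-\sum_b\varphi(\omega_b)\Big|\le4e\ell\,\|\tilde\omega-\omega\|_\infty .$$
Repeated use of the last bound in Lemma 3 gives
$$\Big|\sum_b\varphi(\omega_b)-\sum_p\varphi(w_p)\Big|\le\Gamma:=2e\sum_{\substack{p<p'\\ \text{same bucket}}}w_pw_{p'} .$$
We have $\Gamma\le eX^2$ and $\mathbb E\Gamma\le eX^2/k$. Thus $\mathbb E(e^{-X}\Gamma)^2\le e^2X^4e^{-2X}/k\le C/k$. Altogether,
$$\|\hat\xi_k-\xi\|\le(1+\ell)|\hat X-X|+4e\ell\,\|\tilde\omega-\omega\|_\infty+e^{-X}\Gamma ,$$
which proves (8) in this case.

Now suppose $X>\ell$. Then $\|\xi\|\le(1+X)e^{-X}\le(1+\ell)e^{-\ell}$. Also
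$$\|\hat\xi_k\|\le(1+\ell)e^{-\hat X}\le(1+\ell)\big(e^{-\ell}+|\hat X-\ell|\big).$$
Since $e^{-2\ell}\le1/k$, (8) holds again.

**Step 4: averaging over the points.** To build the level-$k$ sketch for layer $l$, draw the points and apply Lemma 2 conditionally to $\hat\xi_1,\hat\xi_2,\hat\xi_4,\dots,\hat\xi_k$. The result $Z$ has expected size at most $10\ell^2B$. By (8) and the boundedness of $\xi$,
$$\|\mathbb EZ-\mathbb E\xi\|^2\le V'/k,\qquad \mathbb E\|Z\|^2\le C\ell V' .$$
Average $k$ independent copies, each with fresh points, and apply $T$. By (7), the mean squared error is at most $C\ell V'/k\le C\ell^7V/k$. The expected size is at most $10\ell^2Bk$. ∎

**Cost of the construction.** The recursive calls form a tree whose leaves are the linear forms. Its shape depends only on the coins of Lemma 2, which can be drawn first. The decoder uses these coins and the fixed maps above. It uses neither the points nor the network.

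Every internal call has a child, so the number of calls at each layer is at most the number of leaves. A call to layer $l-1$ needs one product with $W_l^\top$ and, in expectation, $O(\ell)$ operations per unit of layer $l$. Construction therefore takes $O(\ell)$ expected passes per leaf. With the fast Hadamard transform and sorting, decoding takes $O(D\ell)$ operations per leaf.

**Proof of Proposition 1.** Put $\eta=\varepsilon/8$. Let $K$ be the least power of two with $V_D/K\le\eta^2/10$, where $V_D$ depends on $K$ through $\ell$. Minimality gives $K\le20V_D/\eta^2$. Taking logarithms,
$$\ell\le C\big(D\log(\ell+1)+\log(1/\varepsilon)\big).$$
Using $\log(\ell+1)\le\sqrt\ell$, we get $\ell\le C(D+\log(1/\varepsilon))^2$. Consequently,
$$D\ell\,B_DK\le\varepsilon^{-2}\big(2D+\log(1/\varepsilon)\big)^{CD}.$$

Let $s_j=2^j\tau$ for $0\le j<J$, so that $s_{J-1}\ge4M$. Apply Lemma 4 with $l=D$, $k=K$ and $v=c/s_j$. If the size exceeds $10B_DK$, discard the sketch and output zero. By two applications of Markov's inequality, the output is within $\eta$ of $\min\{F(x)/s_j,1\}$ with probability at least $4/5$. Let $Y_j$ be the median of $C\log(J/\delta)$ independent outputs. By Hoeffding's inequality, all $Y_j$ have error at most $\eta$ with probability at least $1-\delta$.

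The decoder returns $s_jY_j$ for the least $j$ with $Y_j\le1/2$, and zero if there is none. On the event above, such a $j$ exists because $Y_{J-1}\le3/8$. For this $j$ we have $F(x)\le5s_j/8$, so the error is at most $\eta s_j$. If $j=0$, then $s_j=\tau$. Otherwise $Y_{j-1}>1/2$, which implies $s_j<16F(x)/3$. In both cases the error is at most $\varepsilon\max\{F(x),\tau\}$. ∎

### B.3 Omitted Proofs in Section 3.2

**Proof of Proposition 2.** A ReLU has $\psi(t)=\min\{t,z\}$ if $z>0$, and $\psi=0$ otherwise. Define $\tilde h_l$ and $\tilde F$ by (3), replacing $\min\{t,z\}$ with $\tilde\psi(t)=zt/(z+t)$.

Since $\tilde\psi\le\psi$ and all maps are nondecreasing, $\tilde F\le F$. For $t,z>0$ and $l\ge1$,
$$\tilde\psi(t/l)=\frac1{1/z+l/t}\ge\frac{\min\{t,z\}}{l+1}.$$
Induction gives $\tilde h_l\ge h_l/(l+1)$, and so $\tilde F\ge F/(D+1)$.

A standard exponential divided by $z$ has Laplace transform $z/(z+t)$. Therefore $\mathbb E[e^{-tU_{l,j}}\mid v_l]=e^{-v_{l,j}\tilde\psi_{l,j}(t)}$. Conditional independence gives
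$$\mathbb E\,e^{-\langle v_{l-1},\tilde h_{l-1}\rangle}=\mathbb E\,e^{-\langle U_l,W_l\tilde h_{l-1}\rangle}=\mathbb E\,e^{-\langle v_l,\tilde h_l\rangle}.$$
Iterating proves the identity. Each $U_{l,j}$ takes one Poisson draw and one gamma draw.

Average $k$ copies of $e^{-\langle v_0,x\rangle}$, clip to $[1/e,1]$, and take the negative logarithm. This estimates $\min\{\lambda\tilde F(x),1\}$ with mean squared error at most $e^2/k$. Now apply the median and scale arguments from Proposition 1 to $\tilde F$, with $\lambda=1/s_j$ and $\varepsilon=1/2$. The hypothesis on $x$ ensures $\tau\le\tilde F(x)\le M$, which gives the last claim. ∎

### B.4 Omitted Proofs in Sections 4.1 and 4.2

**Proof of Proposition 3.** Let $K$ be the least power of two with $K\ge n$, and put $\ell=\log_2(2K)$. For each power of two $k<K$, use Proposition 1 with accuracy $k^{-1/2}$ and $\delta=\tau^2/(KM^2)$. Query the same sketch at every $t_ie_i$, and clip the answers to $[0,M]$. The $i$th answer has mean squared error at most
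$$\max\{d_i,\tau\}^2/k+\delta M^2\le2\max\{d_i,\tau\}^2/k .$$
Each query reads one coordinate of each $u_r$. All $n$ queries therefore cost $O(n\bar N)$ operations, which is $O(\bar N)$ passes.

For $k=K$, compute every $d_i$ exactly with $n$ forward passes. Level $k$ then costs at most $kJ^2(2D+\log n)^{CD}$ passes in all cases.

Apply Lemma 2 to each coordinate, sharing the coins and sketches across coordinates. The result is unbiased because the top level is exact. Its $i$th variance is at most $12\ell\max\{d_i,\tau\}^2$. Averaging $\lceil12\ell/\varepsilon^2\rceil$ independent copies completes the proof. ∎

**Proof of Proposition 4.** The cost follows from Proposition 3. Put $\Delta_i=\hat Q(a)-\hat Q(a_i',a_{-i})$. Monotonicity of $f$ gives $d_i=(\Delta_i)_+$. Exchanging $a_i$ and $a_i'$ negates both $\Delta_i$ and $e_{a_i}-e_{a_i'}$. Hence
$$\mathbb E\hat\kappa_i=\tfrac12\mathbb E\big[\Delta_i(e_{a_i}-e_{a_i'})\big]=\kappa_i,\qquad \mathbb Ed_i^2=\tfrac12\mathbb E\Delta_i^2=\mathbb EA_i^2 .$$
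Since $\|e_{a_i}-e_{a_i'}\|^2\le2$,
$$\mathbb E\|\hat\kappa_i\|^2\le2\,\mathbb E\big[d_i^2+\tfrac12(d_i^2+\tau^2)\big]=3\,\mathbb EA_i^2+\tau^2 .$$

We next show that $\mathbb EA_i^2\le8\,\mathbb E\|A_i\zeta_i\|^2$. Condition on $a_{-i}$. Every action of probability at most $1/2$ has $\|\zeta_i\|^2\ge1/4$. Suppose some action $a^*$ has probability $p>1/2$. Because $A_i$ is centered, Cauchy–Schwarz gives
$$p^2A_i(a^*)^2\le(1-p)\sum_{b\ne a^*}\pi_i(b)A_i(b)^2 .$$
So the other actions contribute at least half of the second moment of $A_i$. This proves the inequality and the constant $24$.

By (5), $\mathbb E\hat g_i^{\,\nu}-g_i=\nu\,\mathbb E[(\hat Q-Q^\pi)\zeta_i]$. If $\sum_i\|w_i\|^2=1$, independence shows that $\sum_i\langle w_i,\zeta_i\rangle$ is centered and has variance at most one. Cauchy–Schwarz and a supremum over $(w_i)$ give the bias bound. The last bound follows from $\|\zeta_i\|^2\le2$ and $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$. ∎

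### B.5 Omitted Proofs in Section 4.3

**Proof of Proposition 5.** Here $F(x)=\sum_i\min\{x_i,1\}$, and the permitted error is $\varepsilon n$. Let $x=\mathbf 1+\eta g$, where $g$ is standard Gaussian and $\eta=(4\log n)^{-1/2}$. Then $x\ge0$ with probability at least $1-1/n$. Also $F(x)=n+\eta H(g)$, where $H(g)=\sum_i\min\{g_i,0\}$.

Suppose such a sketch exists. Fix its randomness so that it fails on this random input with probability at most $\delta_0+1/n$. Its output is a function of $Pg$, for an orthogonal projection $P$ of rank $n-r$ with $r\ge n/2$. Let $g'$ be a conditionally independent copy of $g$ given $Pg$, and put $\Delta=H(g)-H(g')$.

The variable $Z=\|(I-P)g\|^2-r$ is centered, is independent of $Pg$, and has variance $2r$. Expanding the quadratic form gives
$$\mathbb E[HZ]=\sum_i(I-P)_{ii}\,\mathbb E\big[\min\{g_i,0\}(g_i^2-1)\big]=-r/\sqrt{2\pi}.$$
By Cauchy–Schwarz,
$$\mathbb E\Delta^2=2\,\mathbb E\big(H-\mathbb E[H\mid Pg]\big)^2\ge\frac r{2\pi}\ge\frac n{4\pi}.$$
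Also $\mathbb E\Delta^4\le16\,\mathbb E(H-\mathbb EH)^4\le Cn^2$. The Paley–Zygmund inequality gives $\Pr[\Delta^2\ge n/(8\pi)]\ge c_1$ for an absolute $c_1>0$.

Our choice of $n$ ensures $\eta\sqrt{n/(8\pi)}>2\varepsilon n$. On this event, the decoder gives the same answer for $g$ and $g'$ and is wrong on at least one. Its failure probability is thus at least $c_1/2$. For $\delta_0=c_1/4$ and small $\varepsilon$, this is a contradiction. ∎

**Proof of Proposition 6.** Let the two lists be $(\alpha_i)$ and $(\beta_j)$, and take $q=\mathbf 1$. The first layer has $r$ ReLU units that compute the vector $\sum_iq_i\alpha_i$, and one more that computes $\sum_iq_i(r-\|\alpha_i\|_1)$. These units act linearly at all inputs used below. The second layer has $n$ units, and $f$ is their sum.

For item 1, give unit $j$ the weights $(\beta_j,0)$ and a bias that makes $z_j=1$ at $q$. Then $F(e_i)$ counts the $j$ with $\langle\alpha_i,\beta_j\rangle\ge1$. An orthogonal pair exists exactly when some $F(e_i)<n$.

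For the other items, use the weights $(\mathbf 1-\beta_j,1)$. A unit change in $q_i$ now changes $z_j$ by $r-\langle\alpha_i,\beta_j\rangle$. For item 2, use ReLU and make $z_j=1-r$ at $q$. For item 3, use $\min\{z,0\}$ and make $z_j=r-1$ at $q$. Item 4 uses the same function as item 3, written through $\min\{z,0\}=-(-z)_+$.

In each of these three cases, the $i$th required difference is the number of $\beta_j$ orthogonal to $\alpha_i$. Its estimate is at most $1/4$ if this number is zero and at least $1/2$ otherwise. Each task therefore decides Orthogonal Vectors. ∎
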